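# Silverman's method for smoothed functional principal component analysis when eigenvalues are tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a multiple eigenvalue of the covariance operator, the sample principal component curves can remain random however large the sample is. We ask whether Silverman's roughness penalty removes this randomness, and how much smoothing that takes. We first prove that the penalty separates any fixed number of leading positive eigenvalues for all smoothing parameters $\alpha$ outside a discrete set, unless all affine functions are eigenfunctions for one positive eigenvalue. We then exclude this exception and impose a decay condition satisfied by Brownian motion, Poisson processes and mean-square smooth processes. Under these conditions, a double eigenvalue on an interval of length $\ell$ splits by at least $\exp\{-(\sqrt2\,\ell+o(1))\alpha^{-1/4}\}$ along a sequence $\alpha\to0$, and the constant $\sqrt2$ is sharp. Under the same conditions, with finite fourth moments and arbitrary multiplicities, the estimated curves are within $O_p(n^{-1/2+\epsilon})$ of their smoothed population versions for most $\alpha\in[\alpha_n,2\alpha_n]$, provided that $\alpha_n\to0$ and $\alpha_n(\log n)^4\to\infty$. Gaussian examples show that the order $(\log n)^{-4}$ cannot be lowered and that "most" cannot be replaced by "all".

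*AMS subject classifications:* primary 62H25, 62G20; secondary 47A55.

*Keywords:* Functional PCA; Roughness penalty; Multiple eigenvalues; Eigenvalue splitting; Subharmonic functions.

## 1. Introduction

Functional principal component analysis describes a sample of curves by a few eigenfunctions of the covariance operator, which are usually plotted and interpreted one at a time. This presupposes that a second sample would give nearly the same functions. At a multiple eigenvalue it need not. For Gaussian data, the sample eigenfunctions converge in law to a uniformly random basis of the eigenspace (Anderson [1], Dauxois et al. [4]). Such ties arise from symmetry. For a stationary periodic process, for example, the sine and cosine of each frequency have the same variance.

Silverman [12] smooths the components by adding $\alpha\int(f'')^2$ to the squared norm in the eigenvalue problem, and he proved that the method is consistent. Qi and Zhao [10] bounded its bias terms and proved a functional central limit theorem for its variation terms, indexed by $\alpha\in[0,\alpha_0]$. Both papers assume that the leading eigenvalues are simple. The number $\alpha_0$ in [10] keeps the smoothed eigenvalues from meeting, and it shrinks to zero with the eigenvalue gaps. Lakraj and Ruymgaart [8] later developed the limit theory in an abstract Hilbert space.

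However, the penalty can also open a gap where there was none. Must it do so, and how small can the new gap be? First-order perturbation theory gives a gap of order $\alpha$ when the roughness form has distinct eigenvalues on the tied eigenspace. This condition already fails for a sine and a cosine, and we will see that a gap can be smaller than every power of $\alpha$. To our knowledge the question has not been studied.

We show that there is exactly one kind of tie that smoothing cannot break. For every other tie, under a mild decay condition, the gaps are at least $\exp(-C\alpha^{-1/4})$ for most small $\alpha$. For double eigenvalues we also find the best constant that is valid along a sequence. Directions become estimable when the gaps exceed $n^{-1/2}$ (see [9] for the multivariate case), so the worst-case amount of smoothing is of order $(\log n)^{-4}$.

The closest results are lower bounds for quantum tunneling. Kirsch and Simon [7] bound the eigenvalue splittings of one-dimensional Schrödinger operators, using differential equation methods that do not apply to a general integral operator. Fefferman et al. [5] obtain averaged lower bounds for magnetic double wells by continuing the splitting analytically to a sector. We use their idea in Theorem 4.1(a). Boundedness in a sector cannot give an exponent below $1/2$. To reach the sharp exponent $1/4$, we continue the discriminant between the poles of the smoothing operator and bound its winding number around each pole.

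Section 2 gives the notation and assumptions. Section 3 recalls the method and identifies the ties that survive smoothing. Section 4 states the bounds and their statistical consequences, and Section 5 contains the proofs.

## 2. Notations and main assumptions

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2([a,b])$, and put $\ell=b-a$. We also write $\|\cdot\|$ for the operator norm. Since eigenfunctions are defined only up to sign, we compare them by
$$d(f,g)=\min\{\|f-g\|,\|f+g\|\}.$$
The letter $C$ denotes a finite constant that may change from line to line.

Let $R$ be the self-adjoint operator associated with the form $\int_a^b f''g''$ on the Sobolev space $W_2^2([a,b])$. It is the operator $L^*L$ of [10]. Thus $Rf=f''''$, with $f''=f'''=0$ at $a$ and $b$.

This is the operator of the free vibrating rod, whose spectrum is classical [3, Chapter V]. It has compact resolvent, and its kernel is the two-dimensional space $\mathcal A$ of affine functions. Its positive eigenvalues are simple and equal to
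$$\rho_j=(x_j/\ell)^4,\qquad x_j=(j+\tfrac12)\pi+o(1),\qquad j\ge1, \tag{2.1}$$
where $x_j\in(j\pi,(j+1)\pi)$ are the positive roots of $\cos x\cosh x=1$. The corresponding unit eigenfunctions $e_j$ are explicit combinations of trigonometric and hyperbolic functions, and $\sup|e_j^{(r)}|=O(j^r)$ for each $r\ge0$.

Let $X_1,\dots,X_n$ be fully observed independent copies of a random element $X$ of $L^2([a,b])$. Let $\Gamma$ be its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ counted with multiplicity, and let $\hat\Gamma_n$ be the sample covariance operator. We estimate a fixed number $K$ of components.

**Assumption 1.** $E\|X\|^4<\infty$ and $\lambda_K>0$.

**Remark.** Then $\Gamma$ has finite trace, and $\sqrt n(\hat\Gamma_n-\Gamma)$ converges in distribution, in the Hilbert–Schmidt norm, to a centered Gaussian operator [4]. Our results on population quantities use the moment condition only through the finite trace.

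**Assumption 2.** There is no $c>0$ such that $\Gamma f=cf$ for all $f\in\mathcal A$.

**Remark.** This fails only when $1$ and $t$ are both eigenfunctions with the same positive eigenvalue. It allows eigenvalues of any multiplicity.

**Assumption 3.** For some $\kappa>0$, the variances $\sigma_j^2=(e_j,\Gamma e_j)$ satisfy $\sigma_j^2=O(j^{-1-\kappa})$.

**Remark.** (1) We always have $\sum_j\sigma_j^2\le\operatorname{tr}\Gamma<\infty$. Unlike [10,12], we do not require the eigenfunctions of $\Gamma$ to belong to $W_2^2$.

(2) Suppose that $X$ is the sum of a square integrable martingale and a process with square integrable total variation. The primitive $e_j'''/\rho_j$ of $e_j$ vanishes at both endpoints and is uniformly $O(1/j)$. Hence $(e_j,X)=-\rho_j^{-1}\int e_j'''\,dX$ has variance $O(j^{-2})$. This covers Brownian motion, the Poisson process and the Black–Scholes model discussed in [10], as well as every absolutely continuous process with $E\|X'\|^2<\infty$.

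## 3. Silverman's approach at a multiple eigenvalue

Silverman's method successively maximizes $(\gamma,\hat\Gamma_n\gamma)/\{\|\gamma\|^2+\alpha\|\gamma''\|^2\}$, subject to orthogonality in the inner product defined by the denominator. We use the equivalent description in Lemma 6 of [10]. Put
$$S_\alpha=(I+\alpha R)^{-1/2},\qquad A_\alpha=S_\alpha\Gamma S_\alpha .$$
Let $\lambda_1^{[\alpha]}\ge\lambda_2^{[\alpha]}\ge\cdots$ and $\eta_1^{[\alpha]},\eta_2^{[\alpha]},\dots$ be the eigenvalues and orthonormal eigenfunctions of $A_\alpha$. The smoothed population components are
$$\gamma_k^{[\alpha]}=S_\alpha\eta_k^{[\alpha]}/\|S_\alpha\eta_k^{[\alpha]}\|.$$
Replacing $\Gamma$ by $\hat\Gamma_n$ defines $\hat A_\alpha$, $\hat\lambda_k^{[\alpha]}$, $\hat\eta_k^{[\alpha]}$ and $\hat\gamma_k^{[\alpha]}$.

The operator $S_\alpha$ is an injective contraction with dense range, so $\lambda_K^{[\alpha]}>0$ for all $\alpha$. It is strongly continuous in $\alpha\ge0$ and $\Gamma$ is compact, so $A_\alpha$ is continuous in norm. It follows that, for $k\le K$ and $\alpha\to0$,
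$$\operatorname{dist}\big(\eta_k^{[\alpha]},\ker(\Gamma-\lambda_k)\big)\to0,\qquad \|\gamma_k^{[\alpha]}-\eta_k^{[\alpha]}\|\to0. \tag{3.1}$$
Thus, with or without ties, the smoothed components are asymptotically an orthonormal system of eigenfunctions of $\Gamma$. Whether a sample determines this system depends on
$$g(\alpha)=\min_{1\le k\le K}\big(\lambda_k^{[\alpha]}-\lambda_{k+1}^{[\alpha]}\big).$$

**Theorem 3.1.** *Under Assumptions 1 and 2, the set $\mathcal Z=\{\alpha>0:g(\alpha)=0\}$ has no accumulation point in $(0,\infty)$. If Assumption 2 fails with the constant $c$, then $c$ is a multiple eigenvalue of $A_\alpha$ for every $\alpha\ge0$.*

**Corollary 3.1.** *Under Assumptions 1 and 2, fix $\alpha\in(0,\infty)\setminus\mathcal Z$ and choose signs so that $(\hat\gamma_k^{[\alpha]},\gamma_k^{[\alpha]})\ge0$. Then*
$$\big\{\sqrt n(\hat\lambda_k^{[\alpha]}-\lambda_k^{[\alpha]}),\ \sqrt n(\hat\gamma_k^{[\alpha]}-\gamma_k^{[\alpha]}):1\le k\le K\big\}$$
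*converges in distribution to a centered Gaussian random element.*

## 4. Asymptotic theory

We now let $\alpha\to0$. Consider an eigenvalue $\lambda=\lambda_k=\dots=\lambda_{k+m-1}>0$ of multiplicity exactly $m\ge2$, and define
$$V(\alpha)=\prod_{k\le i<i'<k+m}\big(\lambda_i^{[\alpha]}-\lambda_{i'}^{[\alpha]}\big).$$
For $m=2$ this is the gap created by smoothing. In general every factor tends to zero, so for small $\alpha$ every factor is at least $V(\alpha)$.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every $p>1/2$,*
$$\frac1\alpha\int_\alpha^{2\alpha}\log\frac1{V(\alpha')}\,d\alpha'=O(\alpha^{-p})\qquad\text{as }\alpha\to0. \tag{4.1}$$

*(b) If Assumption 3 also holds, then (4.1) is true with $p=1/4$, and*
$$\limsup_{\alpha\to0}\ \alpha^{1/4}\log V(\alpha)\ \ge\ -\sqrt2\,(m-1)\,\ell. \tag{4.2}$$

The right-hand side of (4.2) depends on $\Gamma$ only through $m$. The next theorem shows that it is attained when $m=2$, and that some values of $\alpha$ must be excluded from any lower bound.

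**Theorem 4.2.** *In each of the following statements, $\Gamma$ is an orthogonal projection of rank two with a $C^\infty$ kernel, it satisfies Assumptions 2 and 3, and $V$ refers to its double eigenvalue $1$.*

*(a) There are such a $\Gamma$ and a constant $c>0$ for which, for all $\alpha>0$,*
$$V(\alpha)=\frac{c\,\alpha^{-2}}{\cosh u+\cos u-2},\qquad u=\sqrt2\,\ell\,\alpha^{-1/4}. \tag{4.3}$$

*(b) For every positive sequence $\alpha_n\to0$, there is such a $\Gamma$ with $V(\alpha_n)=0$ for infinitely many $n$.*

**Remark.** We do not know whether the factor $m-1$ in (4.2) is optimal for $m\ge3$, nor what the best exponent is without Assumption 3.

We turn to the estimated curves.

**Theorem 4.3.** *Under Assumptions 1–3, let $\alpha_n\to0$ and $\alpha_n(\log n)^4\to\infty$. There are nonrandom sets $\mathcal E_n\subset[\alpha_n,2\alpha_n]$, depending on $\Gamma$ and of Lebesgue measure $o(\alpha_n)$, such that for every $\epsilon>0$,*
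$$\sup_{\alpha\in[\alpha_n,2\alpha_n]\setminus\mathcal E_n}\ \max_{1\le k\le K}d\big(\hat\gamma_k^{[\alpha]},\gamma_k^{[\alpha]}\big)=O_p(n^{-1/2+\epsilon}).$$
*Without Assumption 3, the same conclusion holds if $\alpha_n\to0$ and $\alpha_n(\log n)^q\to\infty$ for some $q\in(0,2)$.*

**Remark.** (1) One need not know $\mathcal E_n$. If $\alpha$ is drawn uniformly from $[\alpha_n,2\alpha_n]$ and used for two independent samples, the two sets of curves agree asymptotically up to sign. By (3.1), they also approach the correct eigenspaces of $\Gamma$.

(2) The rate concerns the variation term in the decomposition of [10]. At this level of smoothing the bias term tends to zero, but in general much more slowly.

**Theorem 4.4.** *Let $X$ be Gaussian, let $\lambda=\lambda_k=\lambda_{k+1}>0$ have multiplicity two, and let $\alpha_n\to0$.*

*(a) If $\sqrt n\,V(\alpha_n)\to\infty$, then $d(\hat\gamma_k^{[\alpha_n]},\gamma_k^{[\alpha_n]})\to0$ in probability.*

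*(b) If $\sqrt n\,V(\alpha_n)\to0$, then $\hat\gamma_k^{[\alpha_n]}$ converges in distribution, up to sign, to the uniform law on the unit circle of $\ker(\Gamma-\lambda)$.*

*Both statements also hold along subsequences.*

**Corollary 4.1.** *For a Gaussian process with the covariance of Theorem 4.2(a), take $k=1$ and a positive sequence $\alpha_n\to0$. The conclusion of Theorem 4.4(a) holds if*
$$\liminf_{n\to\infty}\alpha_n(\log n)^4>64\,\ell^4,$$
*and that of Theorem 4.4(b) holds if $\limsup_n\alpha_n(\log n)^4<64\,\ell^4$. Moreover, for every positive sequence $\alpha_n\to0$, there is a Gaussian process satisfying Assumptions 1–3 with $K=2$ for which the conclusion of Theorem 4.4(b) holds along a subsequence.*

Hence both the order $(\log n)^{-4}$ and the exceptional sets are necessary in Theorem 4.3. The ties caused by stationarity require far less smoothing than this worst case.

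**Proposition 4.1.** *Let $[a,b]=[0,2\pi]$, and let the kernel of $\Gamma$ be a continuous $2\pi$-periodic function of the difference of its arguments. Suppose that the eigenspace of $\lambda=\lambda_k=\lambda_{k+1}>0$ is spanned by $\cos\nu t$ and $\sin\nu t$, for an integer $\nu\ge1$. Then, as $\alpha\to0$,*
$$V(\alpha)\sim\frac{2\sqrt2}{\pi}\,\lambda\,\nu^4\alpha^{5/4},$$
*and, up to sign, $\gamma_k^{[\alpha]}\to\pi^{-1/2}\cos\nu t$ and $\gamma_{k+1}^{[\alpha]}\to\pi^{-1/2}\sin\nu t$.*

**Remark.** For Gaussian data, Theorem 4.4 places the transition at $\alpha_n\asymp n^{-2/5}$. The tie is broken by the endpoints, since the penalty is defined on all of $W_2^2$, as in [10], without periodic boundary conditions.

## 5. Proofs

**Proof of Theorem 3.1.** The second assertion holds because $S_\alpha$ is the identity on $\mathcal A$. For the first, we show that a persistent multiple eigenvalue is an entire function of a coupling parameter, and therefore linear. The same device proves the Motzkin–Taussky theorem in [6, Chapter II].

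Put $H(\mu)=R-\mu\Gamma$ for $\mu\in\mathbb C$. If $A_\alpha\eta=\lambda\eta$ with $\alpha,\lambda>0$, then $\gamma=S_\alpha\eta$ satisfies $\Gamma\gamma=\lambda(I+\alpha R)\gamma$. Equivalently,
$$H\big((\alpha\lambda)^{-1}\big)\gamma=-\alpha^{-1}\gamma .$$
Suppose that distinct $\alpha_i\in\mathcal Z$ converge in $(0,\infty)$. Then $-1/\alpha_i$ is a multiple eigenvalue of $H(\mu_i)$ for a bounded positive sequence $\mu_i$. Each $H(\mu)$ has discrete spectrum, so infinitely many $\mu_i$ are distinct.

Take any $T>\sup_i\mu_i$. By (2.1), we can choose $J$ with
$$\rho_{J+1}-\rho_J>2T\|\Gamma\|,\qquad \rho_J>\sup_i\alpha_i^{-1}.$$
For $|\mu|<T$, the circle $|z|=(\rho_J+\rho_{J+1})/2$ lies in the resolvent set of $H(\mu)$. The enclosed eigenvalues, with algebraic multiplicities, are therefore the roots of a monic polynomial $P(\mu,z)$ whose coefficients are holomorphic in $\mu$ [6, Chapter VII]. Also
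$$P(0,z)=z^2\prod_{j\le J}(z-\rho_j).$$

The discriminant of $P$ vanishes at every $\mu_i$, hence identically. Over the field of meromorphic functions on the disc, we can thus write $P=Q^2Q_1$ with monic factors and $\deg Q\ge1$. The coefficients of the factors are symmetric functions of some of the roots of $P$. They are locally bounded, and hence holomorphic.

Setting $\mu=0$ shows that $Q=z-\varphi_T(\mu)$ with $\varphi_T(0)=0$. For small $\mu$, both eigenvalues of $H(\mu)$ near zero equal $\varphi_T(\mu)$. The functions $\varphi_T$ therefore agree for different $T$, and they define an entire function $\varphi$.

If $f$ is a unit eigenfunction for $\varphi(\mu)$, then $\varphi(\mu)=(f,Rf)-\mu(f,\Gamma f)$. Hence $|\operatorname{Im}\varphi(\mu)|\le\|\Gamma\||\mu|$. By the Borel–Carathéodory inequality, $\varphi(\mu)=-c\mu$, and $c$ is real because $H(\mu)$ is self-adjoint for real $\mu$. For small real $\mu$ of either sign, $\varphi(\mu)$ is the lowest eigenvalue, so
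$$R+\mu(c-\Gamma)\ge0 .$$
At $f\in\mathcal A$, the quadratic form of this operator is $\mu(f,(c-\Gamma)f)$, which must then vanish. A nonnegative operator annihilates every vector at which its form vanishes. Thus $\Gamma f=cf$ on $\mathcal A$.

By Assumption 2, $c=0$. Then $\mathcal A^\perp$ reduces $H(\mu)$ and contains the eigenfunctions for the eigenvalues $-1/\alpha_i$. Repeating the factorization on $\mathcal A^\perp$ produces a repeated root of $\prod_{j\le J}(z-\rho_j)$, which is impossible. □

**Proof of Corollary 3.1.** A simple isolated eigenvalue and a suitably signed unit eigenfunction are smooth functions of a bounded self-adjoint operator. The map $\eta\mapsto S_\alpha\eta/\|S_\alpha\eta\|$ is smooth away from zero. Apply the delta method to the central limit theorem for $\hat\Gamma_n$. □

**Proof of Theorem 4.1.** We work in complex $L^2$ and allow $s=1/\alpha$ to be complex. Define
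$$M(s)=\Gamma^{1/2}s(s+R)^{-1}\Gamma^{1/2}=\Gamma-\sum_{j\ge1}\frac{\rho_j}{s+\rho_j}\,(\Gamma^{1/2}e_j)\otimes(\Gamma^{1/2}e_j). \tag{5.1}$$
The operators $M(1/\alpha)=\Gamma^{1/2}S_\alpha^2\Gamma^{1/2}$ and $A_\alpha$ have the same nonzero eigenvalues, with multiplicities. Away from the points $-\rho_j$, the series converges locally uniformly in trace norm, and
$$\|M(s)-\Gamma\|\le\sum_{j\ge1}\frac{\sigma_j^2\rho_j}{|s+\rho_j|}. \tag{5.2}$$

Choose $\delta\in(0,1/2)$ so that $\lambda$ is the only point of the spectrum of $\Gamma$ in $|z-\lambda|\le2\delta$. Wherever $\|M(s)-\Gamma\|<\delta$, the operator $M(s)$ has exactly $m$ eigenvalues $z_1(s),\dots,z_m(s)$ in $|z-\lambda|<\delta$, counted with algebraic multiplicity. There the function
$$D(s)=\prod_{i<i'}\big(z_i(s)-z_{i'}(s)\big)^2$$
is holomorphic, and $|D|\le1$. For small $\alpha>0$ we have $D(1/\alpha)=V(\alpha)^2$. By Theorem 3.1 with $K=k+m-1$, the zeros of $V$ in $(0,\infty)$ are isolated. Our aim is to bound
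$$v=-\log|D|\ge0$$
on the positive axis. We first find regions in which $D$ is defined.

**Lemma 1.** *For $|s|\ge\rho_2$, let $j=j(s)$ minimize $\big||s|-\rho_j\big|$. If $0<q<4$, then*
$$\sum_{i\ne j}i^{-1-q}\left(\frac{\rho_i}{|s+\rho_i|}+\Big|\log\Big|1+\frac{\rho_i}s\Big|\Big|\right)\le Cj^{-q}\log j .$$

**Proof.** By (2.1), $|s|\asymp j^4$, and for $i\ne j$,
$$|s+\rho_i|\ge\tfrac12|\rho_i-\rho_j|\ge C^{-1}|i-j|\max(i,j)^3 .$$
Thus $\rho_i/|s+\rho_i|$ is $O(i^4/j^4)$ for $i\le j/2$, is $O(j/|i-j|)$ for $j/2<i<2j$, and is $O(1)$ for $i\ge2j$. Summing these bounds handles the first term. The logarithm lies between $-\rho_i/|s+\rho_i|$ and $\log(1+Ci^4/j^4)$, and $\sum_i i^{-1-q}\log(1+Ci^4/j^4)=O(j^{-q})$. □

*The region in case (a).* Fix $\theta_0\in(0,\pi)$. By dominated convergence, the bound (5.2) tends to zero as $|s|\to\infty$ with $|\arg s|\le\theta_0$. For large $s_0$, $D$ is therefore holomorphic near the closure of
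$$G=\{|s|>s_0,\ |\arg s|<\theta_0\}.$$

*The region in case (b).* We may assume $\kappa<1$. Put
$$\varepsilon=\kappa/3,\qquad r_j=\rho_j\,j^{-1-2\varepsilon}.$$
Then $r_j=o(\rho_{j+1}-\rho_j)$. If $j=j(s)$ and $|s+\rho_j|\ge r_j$, then (5.2) and Lemma 1 give
$$\|M(s)-\Gamma\|\le C(j^{-\varepsilon}+j^{-3\varepsilon}\log j).$$
Take a large $j_0$, and let $s_0=(\rho_{j_0-1}+\rho_{j_0})/2$ and $G=\{|s|>s_0\}$. We call the discs $|s+\rho_j|\le r_j$, $j\ge j_0$, the holes. Off the holes, $\|M(s)-\Gamma\|<\delta$ in $G$, so $D$ is holomorphic there. We may assume that the concentric discs of radii $4r_j$ are disjoint and lie in $|s|>s_0+3$.

In both cases the region of holomorphy is connected, so the zeros of $D$ are isolated. The function $D$ need not extend meromorphically into the holes. The next lemma shows that, as far as its winding number is concerned, each hole is no worse than a pole of order $2(m-1)$. The proof relates a braid to the Euler characteristic of a complex curve, an idea familiar from [11].

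**Lemma 2.** *Let $F(w,z)$ be holomorphic near $\{|w|\le1,|z|\le1\}$. Suppose that it has no zeros on the torus $|w|=|z|=1$, where its winding numbers are $1$ in $w$ and $m$ in $z$. Suppose also that, for each $|w|=1$, the zeros $z_1(w),\dots,z_m(w)$ of $F(w,\cdot)$ in the unit disc are distinct. Then the winding number $N$ of $\prod_{i<i'}(z_i-z_{i'})^2$ along $|w|=1$ satisfies*
$$N\ge-2(m-1).$$

**Proof.** Subtracting a small constant from $F$ changes neither the hypotheses nor $N$. By Sard's theorem, we may thus assume that $dF\ne0$ on the zero set $\Sigma$ of $F$ in the closed bidisc.

For $|z|=1$, the function $F(\cdot,z)$ has exactly one zero in the unit disc, and it is simple. Hence $\Sigma$ is a compact Riemann surface with boundary, possibly disconnected. Its boundary consists of an $m$-sheeted covering $\partial_1$ of $|w|=1$, on which $F_z\ne0$, and one circle $\partial_2$ over $|z|=1$, on which $F_w\ne0$. These are oriented by increasing $\arg w$ and $\arg z$, respectively.

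For $|w|=1$ and $|z|\le1$, write $F=U(w,z)\prod_i(z-z_i(w))$, where $U$ is continuous and has no zeros. Then
$$\prod_iF_z(w,z_i)=\pm\prod_{i<i'}(z_i-z_{i'})^2\ \prod_iU(w,z_i).$$
Moving each $z_i$ to $1$ along a segment deforms the last product to $U(w,1)^m$. Moving each $z_i$ to $0$ shows that $\prod_i(1-z_i)$ has winding number zero, so $U(w,1)$ has winding number one. Therefore $F_z$ has total winding number $N+m$ along $\partial_1$. The same argument with the variables exchanged shows that $F_w$ has winding number $m$ along $\partial_2$.

The differential $dw/F_z=-dz/F_w$ has neither zeros nor poles on $\Sigma$. By the Poincaré–Hopf theorem, the Euler characteristic $\chi(\Sigma)$ equals the total winding number of this differential evaluated on the tangent to the boundary. Its values there are $\mathrm iw/F_z$ on $\partial_1$ and $-\mathrm iz/F_w$ on $\partial_2$. Consequently
$$\chi(\Sigma)=\{m-(N+m)\}+(1-m)=1-m-N.$$

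By the maximum principle, every component of $\Sigma$ has a nonempty boundary. Suppose that the component containing $\partial_2$ also meets $\partial_1$. It then has at least two boundary circles, so its Euler characteristic is at most zero. There are at most $m-1$ other components, each with Euler characteristic at most one. Hence $\chi(\Sigma)\le m-1$, which is the assertion.

Otherwise, the remaining components form an $m$-sheeted branched covering of the $w$-disc. Symmetric polynomials in the $z_i(w)$ then extend holomorphically to that disc, so $N\ge0$. □

In case (b), choose $r_j'\in(r_j,2r_j)$ so that $D$ has no zeros on $|s+\rho_j|=r_j'$. Let $N_j$ be the winding number of $D$ on this circle. Consider
$$(s+\rho_j)\det\big(I-M(s)/z\big),\qquad |s+\rho_j|\le r_j',\quad|z-\lambda|\le\delta,$$
where $\det$ is the Fredholm determinant [13, Chapter 3]. For $s\ne-\rho_j$, its zeros in $z$ are the eigenvalues of $M(s)$ in this disc, with algebraic multiplicities.

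The pole of (5.1) at $-\rho_j$ has rank one, and a determinant is affine in the coefficient of a rank-one term. The displayed function is therefore holomorphic near the whole bidisc. On the torus we have $\|M(s)-\Gamma\|<\delta$, so deforming $M(s)$ linearly to $\Gamma$ creates no zeros there. Its winding numbers are thus $1$ and $m$. After rescaling, Lemma 2 gives
$$N_j\ge-2(m-1). \tag{5.3}$$

We next turn (5.3) into an integral inequality. Below, $\Delta$ is the distributional Laplacian in $s$.

**Lemma 3.** *Let $\psi$ be continuous and subharmonic in $G$, Lipschitz on $G\cap\{|s|<s_0+3\}$, and convergent to zero at infinity. In case (a), suppose that $\psi$ tends to zero on the two sides of the sector. In case (b), suppose that $\psi$ equals a constant $c_j$ on $|s+\rho_j|\le3r_j$ for each $j\ge j_0$. Then, for every $\tau>0$,*
$$\int_{\{x\in\mathbb R:\ x>s_0+2,\ \psi(x)>\tau\}}v\,d(\Delta\psi)\le C+4\pi(m-1)\sum_{j\ge j_0}(c_j-\tau)^+,$$
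*where $C$ does not depend on $\tau$, and the sum is omitted in case (a).*

**Proof.** Let $G'$ be $G$ without the discs $|s+\rho_j|\le r_j'$. In case (a), let $G'=G$. Suppose that $\phi\in C_c^\infty(G)$ is nonnegative and, in case (b), constant on each disc $|s+\rho_j|\le2r_j$. Green's identity gives
$$\int_{G'}\log|D|\,\Delta\phi=2\pi\sum_{s\in G':\,D(s)=0}\phi(s)+2\pi\sum_jN_j\,\phi(-\rho_j),$$
where zeros are counted with multiplicity. By (5.3),
$$\int_{G'}v\,\Delta\phi\le4\pi(m-1)\sum_j\phi(-\rho_j). \tag{5.4}$$

Let $\Psi=(\psi-\tau)^+$. This subharmonic function vanishes for large $|s|$. In case (a) it also vanishes near the sides of the sector, and we extend it by zero across them. Let $\Psi_h$ be its mollification at scale $h$. Let $\xi\ge0$ be a smooth radial function equal to $0$ for $|s|\le s_0+1$ and to $1$ for $|s|\ge s_0+2$.

For small $h$, we may take $\phi=\xi\Psi_h$ in (5.4), and then $\phi(-\rho_j)=(c_j-\tau)^+$. The difference $\Delta\phi-\xi\Delta\Psi_h$ is bounded uniformly in $h$ and $\tau$. It is supported in $s_0+1\le|s|\le s_0+2$, where $v$ is integrable over $G$. Hence
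$$\int_{G'}\xi v\,\Delta\Psi_h\le C+4\pi(m-1)\sum_j(c_j-\tau)^+ .$$
As $h\to0$, the positive measures $\Delta\Psi_h$ converge vaguely to $\Delta\Psi$. Since $\xi v1_{G'}$ is nonnegative and lower semicontinuous, the bound also holds for $\Delta\Psi$. Finally, $\Delta\Psi=\Delta\psi$ on the open set $\{\psi>\tau\}$. □

We now choose $\psi$. The comparison functions are of the kind used in the Phragmén–Lindelöf and $\cos\pi\rho$ theorems [2]. Write $\theta=\arg s\in[-\pi,\pi]$. With $T=1/\alpha$, a change of variable gives
$$\frac1\alpha\int_\alpha^{2\alpha}\log\frac1{V(\alpha')}\,d\alpha'=\frac T2\int_{T/2}^T\frac{v(x)}{x^2}\,dx\le CT^p\int_{T/2}^T\frac{v(x)}{x^{p+1}}\,dx. \tag{5.5}$$

*Part (a).* It suffices to treat $1/2<p<1$. Choose $\theta_0\in(\pi/(2p),\pi)$ and
$$\psi(s)=|s|^{-p}\sin\{p(\theta_0-|\theta|)\}.$$
This function is positive in the sector and harmonic off the positive axis. On that axis, the jump of its normal derivative gives
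$$\Delta\psi=-2p\cos(p\theta_0)\,x^{-p-1}dx,$$
which has a positive density. Letting $\tau\to0$ in Lemma 3 shows that $\int_{s_0+2}^\infty v(x)x^{-p-1}dx<\infty$. Now (5.5) proves (4.1).

*Part (b).* For $p\in\{1/8,1/4\}$, put $\omega_i=i^{-1-4p-\varepsilon}$ and
$$\psi_1(s)=|s|^{-p}\cos\{p(\pi-|\theta|)\}+\sum_{i\ge1}\omega_i\log\Big|1+\frac{\rho_i}s\Big| .$$
The first term is $\operatorname{Re}(-s)^{-p}$, which is harmonic off the positive axis. The function $\psi_1$ is subharmonic in $G$, and on the positive axis
$$\Delta\psi_1=2p\sin(p\pi)\,x^{-p-1}dx .$$
Off the holes, the term of the series with index $j=j(s)$ is $O(\omega_j\log j)$. By Lemma 1, the whole series is then $O(j^{-4p-\varepsilon}\log j)=o(|s|^{-p})$.

The purpose of the series is to let us make the function constant near each hole. We have
$$\big|\nabla\log|1+\rho_i/s|\big|=\frac{\rho_i}{|s|\,|s+\rho_i|}.$$
Lemma 1 therefore shows that $\psi_1(s)-\omega_j\log|s+\rho_j|$ has gradient $O(j^{-4p}/\rho_j)$ on $|s+\rho_j|\le4r_j$. Its oscillation on this disc is $O(j^{-1-4p-2\varepsilon})=o(\omega_j)$. If $j_0$ was chosen large enough, it follows that
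$$c_j:=\max_{|s+\rho_j|\le3r_j}\psi_1<\min_{|s+\rho_j|=4r_j}\psi_1\qquad(j\ge j_0).$$
The maximum is attained on the boundary circle, so $c_j=(1+o(1))\rho_j^{-p}$.

Define $\psi=\max(\psi_1,c_j)$ on each disc $|s+\rho_j|\le4r_j$, and $\psi=\psi_1$ elsewhere. The two definitions agree near the boundary of each disc. Thus $\psi$ is subharmonic and satisfies the hypotheses of Lemma 3.

Take $\tau=T^{-p}/2$. Since $\cos p\pi>1/2$, there is a fixed $s_1>s_0+2$ such that $\psi>\tau$ on $[s_1,T]$. Moreover, $c_j>\tau$ implies $j\le CT^{1/4}$. Therefore
$$2p\sin(p\pi)\int_{s_1}^T\frac{v(x)}{x^{p+1}}\,dx\le C+4\pi(m-1)\sum_{j_0\le j\le CT^{1/4}}c_j^+ . \tag{5.6}$$
For $p=1/8$, the right-hand side is $O(T^{1/8})$. By (5.5), this proves (4.1) with exponent $1/4$.

For $p=1/4$, we have $c_j\sim\ell/(\pi j)$, and (5.6) becomes
$$\int_{s_1}^T\frac{v(x)}{x^{1/4}}\,\frac{dx}x\le\{2\sqrt2\,(m-1)\ell+o(1)\}\log T .$$
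Hence $\liminf_{x\to\infty}x^{-1/4}v(x)\le2\sqrt2\,(m-1)\ell$. Since $v(1/\alpha)=-2\log V(\alpha)$, this is (4.2). □

**Proof of Theorem 4.2.** Let $\Pi(s)=\prod_{j\ge1}(1+s/\rho_j)$. The function $6(1-\cos x\cosh x)/x^4$ is entire of order $1/4$ in the variable $x^4$. It equals one at the origin, and its zeros are the simple zeros $x^4=x_j^4$. By Hadamard's theorem, it equals $\Pi(-x^4/\ell^4)$. Substituting $x=(1+\mathrm i)u/2$ gives, for $s>0$,
$$\Pi(s)=\frac{3(\cosh u+\cos u-2)}{\ell^4s},\qquad u=\sqrt2\,\ell s^{1/4}. \tag{5.7}$$
On the circle $|s|=(j\pi/\ell)^4$, we have
$$|\Pi(s)|\ge|\Pi(-|s|)|\ge C^{-1}j^{-4}e^{\pi j}.$$

For part (a), let $\Phi=1$. For part (b), choose a subsequence with $\alpha_{n_i}\le2^{-i}$, and let $\Phi(s)=\prod_i(1-\alpha_{n_i}s)$. In both cases $\log|\Phi(s)|\le C\log^2(2+|s|)$. Thus $\Phi/\Pi=O(e^{-3j})$ on the $j$th circle.

Exactly one zero of $\Pi$ lies between consecutive circles. By the residue theorem, the residues $\beta_j$ of $\Phi/\Pi$ at $-\rho_j$ satisfy
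$$\beta_j=O(j^4e^{-3j}),\qquad\sum_j\beta_j=0,\qquad\frac{\Phi(s)}{\Pi(s)}=\sum_j\frac{\beta_j}{s+\rho_j}.$$
They are real and not all zero. Let $\beta_j^\pm$ be their positive and negative parts, put $B=\sum_j\beta_j^+=\sum_j\beta_j^-$, and define
$$f_\pm=\sum_j(\beta_j^\pm/B)^{1/2}e_j,\qquad\Gamma=f_+\otimes f_++f_-\otimes f_- .$$
The functions $f_\pm$ are orthonormal. Their coefficients decay exponentially, so they are $C^\infty$ and Assumption 3 holds. Assumption 2 holds because $\Gamma$ vanishes on $\mathcal A$.

Since $f_+$ and $f_-$ involve disjoint sets of the $e_j$, they are eigenfunctions of $M(s)$, with eigenvalues $sB^{-1}\sum_j\beta_j^\pm/(s+\rho_j)$. Hence
$$V(1/s)=\frac{s\,|\Phi(s)|}{B\,\Pi(s)},\qquad s>0 .$$
Together with (5.7), this proves both statements. □

**Proof of Theorem 4.3.** Weyl's inequality and $\|S_\alpha\|\le1$ give
$$\|(A_\alpha-\lambda_k^{[\alpha]})\hat\eta_k^{[\alpha]}\|\le2\|\hat\Gamma_n-\Gamma\|.$$
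Let $g_k(\alpha)=\min_{i\ne k}|\lambda_i^{[\alpha]}-\lambda_k^{[\alpha]}|$. Projecting onto the orthogonal complement of $\eta_k^{[\alpha]}$ yields the standard bound
$$d(\hat\eta_k^{[\alpha]},\eta_k^{[\alpha]})\le2\sqrt2\,\|\hat\Gamma_n-\Gamma\|/g_k(\alpha).$$
Since $\lambda_k^{[\alpha]}\le\lambda_1\|S_\alpha\eta_k^{[\alpha]}\|^2$, it follows that
$$d(\hat\gamma_k^{[\alpha]},\gamma_k^{[\alpha]})\le4\sqrt2\,\Big(\frac{\lambda_1}{\lambda_k^{[\alpha]}}\Big)^{1/2}\frac{\|\hat\Gamma_n-\Gamma\|}{g_k(\alpha)}. \tag{5.8}$$

For small $\alpha$, $g(\alpha)$ is at least a positive constant times the product of the functions $V$ attached to those of $\lambda_1,\dots,\lambda_K$ that are multiple eigenvalues of $\Gamma$. Apply Theorem 4.1 with $p=1/4$, or with $p=1/q$ when Assumption 3 is not made. In either case $\alpha_n^{-p}=o(\log n)$. The average of $\log^+(1/g)$ over $[\alpha_n,2\alpha_n]$ is therefore at most $\epsilon_n^2\log n$, for some positive $\epsilon_n\to0$.

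By Markov's inequality, the set
$$\mathcal E_n=\{\alpha\in[\alpha_n,2\alpha_n]:g(\alpha)<n^{-\epsilon_n}\}$$
has measure at most $\epsilon_n\alpha_n$. The theorem now follows from (5.8), because $g_k\ge g$ for $k\le K$ and $\|\hat\Gamma_n-\Gamma\|=O_p(n^{-1/2})$. □

**Proof of Theorem 4.4.** Part (a) follows from (5.8), since $g_k=V$ for small $\alpha$.

For (b), we drop $\alpha_n$ from the notation for operators and eigenfunctions. It suffices to show that every subsequence has a further subsequence with the stated limit. By (3.1), we may thus assume that $\eta_k,\eta_{k+1}$ converge to an orthonormal basis $f_k,f_{k+1}$ of $\ker(\Gamma-\lambda)$. Then also $S\eta_i\to f_i$ for $i=k,k+1$. By Skorokhod's representation theorem, we may assume that $\sqrt n(\hat\Gamma_n-\Gamma)\to Z$ almost surely.

Because $\sqrt n\,V(\alpha_n)\to0$, the $2\times2$ matrices
$$W_n=\sqrt n\,\Big(\big(\eta_i,(\hat A-\lambda_k^{[\alpha_n]})\eta_{i'}\big)\Big)_{i,i'\in\{k,k+1\}}$$
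converge to $W=\big((f_i,Zf_{i'})\big)$. For Gaussian $X$, the entries of $W$ on and above the diagonal are independent centered normal variables, with variance $2\lambda^2$ on the diagonal and $\lambda^2$ off it. Hence the law of $W$ is invariant under rotations, and its eigenvalues are almost surely distinct.

Let $P_n$ be the projection onto the span of $\eta_k$ and $\eta_{k+1}$. The other eigenvalues of $A$ stay away from $\lambda$, so, for $i=k,k+1$,
$$\|(I-P_n)\hat\eta_i\|=O(n^{-1/2}),\qquad\|P_n\hat A(I-P_n)\|=O(n^{-1/2}).$$
The coordinate vectors $y_i\in\mathbb R^2$ of $P_n\hat\eta_i$ are therefore asymptotically orthonormal, and
$$W_ny_i=\sqrt n\big(\hat\lambda_i^{[\alpha_n]}-\lambda_k^{[\alpha_n]}\big)y_i+O(n^{-1/2}).$$
Every limit point of $(y_k,y_{k+1})$ is thus an eigenbasis of $W$ in decreasing order of eigenvalues. So $y_k$ converges, up to sign, to the leading eigenvector of $W$, whose direction is uniform. Finally, $\|\hat\gamma_k-\hat\eta_k\|\to0$, because $S_{\alpha_n}\to I$ strongly. □

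**Proof of Corollary 4.1.** By (4.3), $\log V(\alpha)\sim-\sqrt2\,\ell\alpha^{-1/4}$. The quantity $\sqrt2\,\ell\alpha^{-1/4}$ equals $\frac12\log n$ exactly when $\alpha(\log n)^4=64\,\ell^4$. The first two assertions now follow from Theorem 4.4. The last follows from Theorems 4.2(b) and 4.4(b). □

**Proof of Proposition 4.1.** Let $f$ be $\pi^{-1/2}\cos\nu t$ or $\pi^{-1/2}\sin\nu t$. Then
$$S_\alpha^2f=\frac{f+y}{1+\alpha\nu^4},$$
where $y+\alpha y''''=0$, with $y''=-f''$ and $y'''=-f'''$ at both endpoints.

Put $h=\sqrt2\,\alpha^{1/4}$. A basis of solutions of the differential equation consists of $e^{-x}\cos x$ and $e^{-x}\sin x$, evaluated at $x=t/h$ and at $x=(2\pi-t)/h$. After rescaling by powers of $h$, the four boundary conditions form two fixed invertible $2\times2$ systems, coupled by exponentially small terms.

The function $\phi(x)=e^{-x}(\cos x-\sin x)$ has $\phi'(0)=-2$, $\phi''(0)=2$ and $\phi'''(0)=0$. Hence
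$$y(t)=-\tfrac12h^2f''(0)\{\phi(t/h)+\phi((2\pi-t)/h)\}+y_1(t),$$
where $y_1$ is a combination of the four basis functions with coefficients $O(h^3)$. Integration by parts gives
$$(1+\alpha\nu^4)(f,y)=-\alpha\big[fy'''-f'y''+f''y'-f'''y\big]_0^{2\pi}=2\alpha hf''(0)^2+O(\alpha h^2),$$
since the first two boundary terms vanish by periodicity. Therefore
$$(f,M(1/\alpha)f)=\frac\lambda{1+\alpha\nu^4}+2\sqrt2\,\lambda f''(0)^2\alpha^{5/4}+O(\alpha^{3/2}). \tag{5.9}$$

The functions $h^{-5/2}y$ are bounded in $L^2$ and tend to zero in $L^1$, so they tend to zero weakly. Since $\Gamma^{1/2}$ is compact,
$$\|(M(1/\alpha)-\Gamma)f\|^2=\lambda\|\Gamma^{1/2}(S_\alpha^2f-f)\|^2=o(h^5)=o(\alpha^{5/4}).$$

The reflection $t\mapsto2\pi-t$ commutes with $R$ and $\Gamma$. The cosine is even under it and the sine is odd, so $\lambda$ is a simple isolated eigenvalue in each parity class. In each class, the nearby eigenvalue of $M(1/\alpha)$ differs from the Rayleigh quotient (5.9) by at most a constant times the squared residual, which is $o(\alpha^{5/4})$.

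Now $f''(0)^2$ equals $\nu^4/\pi$ for the cosine and $0$ for the sine. This proves the formula for $V$ and shows that the even eigenfunction comes first. The convergence of the components follows from (3.1). □
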